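# Testing Homogeneity of Conditional Distributions with Black-Box Flows: A Square-Root Law Near the Detection Boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

Two conditional distributions of a $d$-dimensional response coincide exactly when their flow-matching vector fields from a Gaussian source coincide. We ask how many evaluations of two fitted fields are needed to test this. Suppose that the responses have finite fourth moments and that each fit has time-weighted mean squared error at most $\delta$ under the pooled covariate distribution. We construct a test that detects a Gaussian-smoothed, overlap-weighted squared Hellinger distance $\varepsilon$ whenever $\varepsilon/\delta$ exceeds a polylogarithmic factor. It uses $\widetilde O(1/\varepsilon)$ held-out observations and an expected $\widetilde O(\sqrt d/\varepsilon)$ evaluations, located by bisecting the noising path of each observation. Among tests that treat the fits as black boxes, this separation is optimal up to logarithms in high dimension. When $\varepsilon/\delta$ is polylogarithmic in $d$, so is the number of evaluations. In the same regime, a test that fixes its evaluation points in advance, or uses the fields only to generate synthetic responses, needs $\widetilde\Omega(d/\varepsilon)$ evaluations in the worst case.

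## 1 Introduction

Deciding whether a response depends on covariates in the same way in two populations is a basic step in causal discovery, domain adaptation and model checking. Let $(Y^{(a)},X^{(a)})$, $a=1,2$, take values in $\mathbb R^{d}\times\mathbb R^{d_x}$, with mutually absolutely continuous covariate distributions. Write $P_x^{(a)}$ for the law of $Y^{(a)}$ given $X^{(a)}=x$. The problem is to test

$$
H_0:\ P_x^{(1)}=P_x^{(2)}\ \text{ for }P_{X^{(1)}}\text{-almost every }x
\qquad\text{versus}\qquad H_1:\ \text{otherwise}.
$$

With continuous covariates and no further information, no valid test has nontrivial power [Shah and Peters, 2020; Lee et al., 2024]. Existing methods therefore rely on fitted nuisance functions. Hu and Lei (2024) use density ratios, and Gao et al. (2026) compare the data with responses drawn from fitted generators. Zhu and Zhao (2026) propose to treat the flow-matching vector field itself as a representation of the conditional distribution, so that nothing has to be integrated or sampled. They show that, under regularity conditions, $H_0$ is equivalent to equality of the two fields, and they build a kernel test from regression residuals. English et al. (2026) and Wang et al. (2026) develop field-based tests without covariates.

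This raises a quantitative question. Can a direct comparison of fields detect every difference that the fits are accurate enough to resolve, and is it cheaper than running the flows?

The cost of running a flow, measured in network evaluations, has been studied closely. About $d$ evaluations suffice to draw one sample [Benton et al., 2024]. About $\sqrt d$ are necessary with polynomially accurate fits [Xun and Price, 2026], and nearly $d$ can be necessary with coarser ones [arXiv:2612.27482; arXiv:2612.31494]. These lower bounds hide the modes of the target from the algorithm. They do not settle the cost of testing, because a test observes responses that lie in those modes.

### 1.1 Our contributions

We use a Gaussian source, finite fourth moments, and a bound $\delta$ on the error of each fit (Assumption 1). Separation is measured by the smoothed squared Hellinger distance in (2). No smoothness or shape condition is imposed.

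- We give a test that detects separation $\varepsilon\ge\delta\cdot\mathrm{polylog}$ with $\widetilde O(\sqrt d/\varepsilon)$ expected evaluations. The bound is free of $d_x$, and $d$ is automatically replaced by an intrinsic dimension.
- We show that, for large $d$, no black-box test detects all separations $\varepsilon\le c\delta$. For $\kappa=\varepsilon/\delta\ge2$, every such test needs $\widetilde\Omega\{(\sqrt{d/\kappa}+d^{1/3})/\varepsilon\}$ evaluations, whatever the sample size. The optimal cost is therefore $\widetilde\Theta(\sqrt d/\varepsilon)$ when $\kappa$ is a sufficiently large polylogarithmic factor.
- For $2\le\kappa\le c\sqrt d$, we show that $\Omega\{d/(\kappa\varepsilon)\}$ evaluations are needed if the evaluation points ignore either earlier answers or the observed responses. Near the detection boundary, comparing fields is thus quadratically cheaper in $d$ than generating from them, but only if the comparison is adaptive.

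To our knowledge, these are the first matching bounds on the number of field evaluations for two-sample testing, with or without covariates.

### 1.2 Notations

The letters $c,C$ denote positive universal constants that may change between lines. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of logarithms of the problem parameters. The squared Hellinger distance is $H^2(p,q)=\frac12\int(\sqrt p-\sqrt q)^2$. We write $\bar P_X=(P_{X^{(1)}}+P_{X^{(2)}})/2$ for the pooled covariate law and $\nu=P_{X^{(1)}}\wedge P_{X^{(2)}}$ for the overlap measure. Expectation in group $a$ at covariate value $x$ is $\mathrm E_{a,x}$.

## 2 Background on Flow Matching

Let $Z_0\sim N(0,I_d)$ be independent of the data, and put $Z_t=(1-t)Z_0+tY$. The vector field of group $a$ [Lipman et al., 2023] is

$$
v^{(a)}(t,z,x)=\mathrm E_{a,x}[Y-Z_0\mid Z_t=z].
$$

We index time by the signal-to-noise ratio $s=t^2/(1-t)^2$ and couple all times through one standard Brownian motion $B$, as in stochastic localization [Eldan, 2013; Montanari, 2023]. The *noising path* of $Y$ is $\eta_s=sY+B_s$. Given $Y$, the point $t\eta_s/s$ has the law of $Z_t$. With $z=t\eta/s$, the denoiser is

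$$
m^{(a)}(s,\eta,x):=\mathrm E_{a,x}[Y\mid\eta_s=\eta]=z+(1-t)\,v^{(a)}(t,z,x).
$$

A fitted field $\widehat v^{(a)}$ defines $\widehat m^{(a)}$ by the same formula. We write $m_s^{(a)}$ and $\widehat m_s^{(a)}$ for the values at $(s,\eta_s,X)$. A change of variables gives

$$
\|\widehat m^{(a)}-m^{(a)}\|^2\,ds=\frac{2t}{1-t}\,\|\widehat v^{(a)}-v^{(a)}\|^2\,dt. \tag{1}
$$

Integrated denoising error is thus the excess flow-matching risk under the likelihood weighting used in sampling theory.

For a resolution $S>0$, define

$$
D_S=\int H^2\bigl(P_x^{(1)}*N(0,I_d/S),\ P_x^{(2)}*N(0,I_d/S)\bigr)\,\nu(dx). \tag{2}
$$

Let $\bar D_S$ be the same integral against $\bar P_X$. Gaussian convolution is injective, so each of these vanishes if and only if $H_0$ holds. Our upper bounds depend on $S$ only through its logarithm.

## 3 Methodology

The fits $\widehat v^{(1)},\widehat v^{(2)}$ are trained on separate data and regarded as fixed. One *evaluation* returns both fits at one point $(s,\eta,x)$.

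The plug-in statistic discussed by Zhu and Zhao (2026) averages $\|\widehat v^{(1)}-\widehat v^{(2)}\|^2$ at random times. In high dimension this can miss the signal. The posterior of $Y$ may lock onto a mode during a fraction $1/d$ of the path, and the two fits may agree everywhere else.

Such an event leaves a lasting displacement of the denoiser, so bisection can locate it. The denoiser is a martingale, and its expected squared movement after time $s$ is at most $d/s$. This limits the number of intervals that must be bisected.

Fix a target separation $\varepsilon\in(0,1]$ and a moment bound $R$, as in Assumption 1 below. With $L_0$ a sufficiently large universal integer, set

$$
L=L_0+\Bigl\lceil\log_2\frac{1+SR^2}{\varepsilon}\Bigr\rceil,\qquad J=3L,\qquad h_j=2^{-j}S/2 .
$$

An observation $(Y,X)$ from group $a$ is scored as follows, with fresh randomness for each observation.

1. Draw $\omega\sim\mathrm{Unif}[0,S/2]$. For $j=0,\dots,J$, partition $[-\omega,2S-\omega]$ into intervals $I=[I^-,I^+]$ of length $h_j$, said to have level $j$. Give each interval an independent probe time $s_I$, uniform on its middle half.
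2. Visit the four intervals of level $0$. If a visited interval $I$ has level below $J$ and $I^+>0$, also visit its two halves whenever
$$
I^-\le0\qquad\text{or}\qquad |I|\,\bigl\|\widehat m^{(a)}_{I^+}-\widehat m^{(a)}_{I^-}\bigr\|^2>1. \tag{3}
$$
3. Return $\Psi=\min\{1,T/L^3\}$, where
$$
T=\sum_{I\ \text{visited},\ s_I>0}|I|\,\bigl\|\widehat m^{(1)}_{s_I}-\widehat m^{(2)}_{s_I}\bigr\|^2 .
$$

Probe times and path values are generated only when needed, the latter by Brownian bridge sampling.

Let $c_0$ be the constant in Theorem 1. For $\alpha\in(0,1/2]$, put $\theta=c_0L^{-10}\varepsilon$ and $N=\lceil4\log(1/\alpha)/\theta\rceil$. We score $N$ independent observations from each group and **reject $H_0$ when the $2N$ scores sum to at least $N\theta$**.

## 4 Finite-sample theory

**Assumption 1.** For $a=1,2$ and some $\delta\in(0,1]$:

(i) $\mathrm E\|Y^{(a)}\|^4\le R^4$.

(ii) $\displaystyle\int\!\!\int_0^{2S}\mathrm E_{a,x}\bigl\|\widehat m_s^{(a)}-m_s^{(a)}\bigr\|^2\,ds\,\bar P_X(dx)\le\delta$.

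Each fit needs to be accurate only under its own group's conditional response law. If the covariate density ratios are bounded, then by (1) the left side of (ii) is at most a constant times the weighted excess risk within group $a$.

Define the intrinsic dimension

$$
d_*=1\vee\max_a\sup_{0<s\le2S}s\,\mathrm E\|Y^{(a)}-m_s^{(a)}\|^2 ,
$$

a nonasymptotic form of the MMSE dimension [Wu and Verdú, 2011]. Comparison with the estimator $\eta_s/s$ gives $d_*\le d$. The test does not need to know $d_*$. Let $\mu$ be the average of $\mathrm E\Psi$ over the two groups.

**Theorem 1 (The score measures Hellinger distance).** *There are universal constants $c_0,C_0$ such that, under Assumption 1:*

(a) *scoring one observation takes at most $C_0L\sqrt{d_*}$ evaluations in expectation;*

(b) $\mu\le C_0(\bar D_{2S}+L^{-2}\delta)$;

(c) *if $D_S\ge\varepsilon$, then* $\mu\ge2c_0L^{-10}D_S-C_0L^{-2}\delta$.

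Part (c) is the main step. Bisection can miss an excursion of the denoiser that returns to its starting point, so $T$ need not estimate the full integrated discrepancy without bias. We show that bisection nevertheless retains an inverse polylogarithmic share of the signal, for every pair of distributions satisfying Assumption 1.

**Theorem 2 (Size, power and cost).** *Suppose that Assumption 1 holds and $\varepsilon\ge(8C_0/c_0)L^8\delta$. The test rejects with probability at most $\alpha$ under $H_0$, and with probability at least $1-\alpha$ when $D_S\ge\varepsilon$. Its expected total number of evaluations is at most*

$$
CL^{11}\,\frac{\sqrt{d_*}}{\varepsilon}\,\log\frac1\alpha .
$$

We next show that this cannot be substantially improved near the detection boundary. A *black-box test* receives independent samples of sizes $n_1,n_2$, may perform any randomized computation, and may evaluate the fits at adaptively chosen points. It knows nothing else about the fits beyond their error bound, as in the structure-agnostic framework of Balakrishnan et al. (2023). It may train a classifier on its samples. It is not given an additional classifier of guaranteed accuracy, such as the one assumed by Zhu and Zhao (2026).

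Let $\mathcal M(d,\delta)$ be the class of distributions and fits for which $X\sim\mathrm{Unif}[0,1]$ in both groups, $Y\in\{-1,1\}^d$, and Assumption 1 holds with $S=1$ and $R=\sqrt d$. A test *succeeds* if, throughout this class, it errs with probability at most $1/10$ under $H_0$ and under $D_1\ge\varepsilon$. Its *cost* $Q$ is the supremum over the class of its expected number of evaluations.

**Theorem 3 (Optimality).** *Let $d\ge C$, $\varepsilon\le c$ and $\kappa=\varepsilon/\delta$. For any sample sizes:*

(a) *if $\kappa\le c$, no black-box test succeeds;*

(b) *if $\kappa\ge2$, every successful black-box test has*

$$
Q\ \ge\ \frac{c}{\varepsilon\log\kappa}\,\max\Bigl\{\sqrt{d/\kappa},\ \Bigl(\frac{d}{\log(d\kappa)}\Bigr)^{1/3}\Bigr\}.
$$

On $\mathcal M(d,\delta)$ we have $L\asymp\log(d/\varepsilon)$. Theorems 2 and 3 therefore match up to logarithms when $\kappa$ lies between $CL^8$ and any fixed power of $L$. The second term shows that the cost remains polynomial in $d$ even for polynomially accurate fits.

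**Theorem 4 (Adaptivity and data are both needed).** *Let $d\ge C$, $\varepsilon\le c$ and $2\le\kappa\le c\sqrt d$. A successful black-box test has $Q\ge cd/(\kappa\varepsilon)$ if any one of the following holds:*

(a) *it chooses all evaluation points, possibly from the data, before seeing any answer;*

(b) *its evaluation points and their number, possibly adaptive, do not depend on the responses observed in group 1;*

(c) $n_1\le c/\varepsilon$.

Case (a) covers plug-in, residual and risk-contrast statistics computed from the two fits at independently drawn times and source points. Case (b) covers every procedure that uses the fits only to generate responses at the observed covariates, with any sampler. Case (c) shows that the sample size in Theorem 2 is optimal up to logarithms among tests with cost below $cd/(\kappa\varepsilon)$.

## 5 Conclusion

Near the black-box detection boundary, two flow-matching models can be compared with about $\sqrt d/\varepsilon$ evaluations. Generating from them, or comparing them at prespecified points, costs at least about $d/\varepsilon$ in the worst case. This gives a provable computational reason to treat the vector field as the statistical object.

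The level of our test relies on Assumption 1(ii). The constants and logarithmic powers are not optimized, and we make no empirical claims. For polynomially accurate fits, our bounds place the optimal exponent of $d$ between $1/3$ and $1/2$, and its value remains open.

## Appendix A. Proofs of Theorems 1 and 2

### A.1 Preliminaries

Let $A$ be a fair label in $\{1,2\}$, and let $Y\sim P_x^{(A)}$ given $X=x$ and $A$. Call $(\omega,(s_I))$ the design. The symbols $\mathbb E,\mathbb P$ integrate over $A$, $Y$, $B$ and the design, and over $x$ against $\nu$, whose mass is at most one. Conditional expectations are taken at fixed $x$ and fixed design. Since $\nu\le P_{X^{(a)}}$, we have $\mathbb E\Psi\le\mu$. We take $L_0$ large wherever needed.

Let $\mathcal F_s=\sigma(X,\eta_r:r\le s)$, and put

$$
\pi_s=\mathrm P(A=1\mid\mathcal F_s),\qquad
\Gamma_s=\mathrm{Cov}(\mathbb 1_{A=1},Y\mid\mathcal F_s)=\pi_s(1-\pi_s)(m_s^{(1)}-m_s^{(2)}).
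$$

Write $\gamma_s=\|\Gamma_s\|$ and $\Gamma_s=\gamma_su_s$, with $u_s$ a unit vector. By sufficiency of $\eta_s$, the process $m_s^{(A)}=\mathrm E[Y\mid\mathcal F_s,A]$ is a martingale.

The filtering equation [Liptser and Shiryaev, 2001, Chapter 8] states that $d\pi_s=\Gamma_s\cdot d\widetilde B_s$ for an $(\mathcal F_s)$-Brownian motion $\widetilde B$. Hence, for $s<s'$,

$$
\int_s^{s'}\mathrm E[\gamma_r^2\mid\mathcal F_s]\,dr=\mathrm E[(\pi_{s'}-\pi_s)^2\mid\mathcal F_s]\le\tfrac14. \tag{4}
$$

Define $\mathcal I(s)=\int_0^s\mathbb E\gamma_r^2\,dr=\mathbb E(\pi_s-\frac12)^2$. At fixed $x$, the last expectation is $\frac18\int(p_1-p_2)^2/(p_1+p_2)$, where $p_a$ is the density of $\eta_s$ in group $a$. Therefore

$$
D_s/4\le\mathcal I(s)\le D_s/2. \tag{5}
$$

Put $e_s^{(a)}=\|\widehat m_s^{(a)}-m_s^{(a)}\|^2$ and $\bar e_s=\pi_se_s^{(1)}+(1-\pi_s)e_s^{(2)}$. Then $\int_0^{2S}\mathbb E\bar e_s\,ds=\int_0^{2S}\mathbb Ee_s^{(A)}ds\le\delta$.

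The random shift makes each level part of a stationary lattice. For $f\ge0$ vanishing on $(-\infty,0]$, it follows that

$$
\mathrm E\sum_{I\text{ of level }j}h_jf(s_I)\le\int_0^{2S}f, \tag{6}
$$

with equality if $f$ also vanishes beyond $3S/2$. The inequality holds as well with $I^-$ or $I^+$ in place of $s_I$.

### A.2 Proof of Theorem 1(a) and (b)

Fix a group $a$ and a level with length $h$. At most $\sqrt{d_*}+2$ intervals have $I^+>0$ and $I^-<h\sqrt{d_*}$. Over the intervals with $I^-\ge h\sqrt{d_*}$, orthogonality of martingale increments gives

$$
\sum_I\mathrm E\|m^{(a)}_{I^+}-m^{(a)}_{I^-}\|^2\le\frac{d_*}{h\sqrt{d_*}}.
$$

By Markov's inequality, (6) and $P_{X^{(a)}}\le2\bar P_X$, the expected number of these intervals satisfying (3) is at most $3\sqrt{d_*}+12\delta$. Each split creates two visited intervals, and each visited interval needs at most three evaluations. Summing over levels proves (a).

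For (b), replace $\nu$ by $\bar P_X$ in the definition of $\mathbb E$, so that $\mu\le2\mathbb E\Psi$. By Doob's inequality and (5), $\pi_s$ leaves $[1/4,3/4]$ before time $2S$ with probability at most $8\bar D_{2S}$. If it does not leave, then $\|\widehat m_s^{(1)}-\widehat m_s^{(2)}\|^2\le C(\gamma_s^2+\bar e_s)$ throughout. Summing over all intervals and using (6) gives

$$
\mathbb E\Psi\le8\bar D_{2S}+CL^{-2}(\bar D_{2S}+\delta).\qquad\square
$$

### A.3 Two lemmas

Assume $D_S\ge\varepsilon$, so that $2^{-L}/4\le\mathcal I(S)\le\mathcal I(2S)\le1/4$. Choose $j_*$ with $L\le2^{j_*}<2L$ and put $h_*=h_{j_*}$. Among the $2^{j_*}$ consecutive pieces of length $h_*$ in $[S,3S/2]$, some piece $[S',S'+h_*]$ satisfies

$$
\mathcal I(S'+h_*)\le2\mathcal I_*,\qquad\text{where }\ \mathcal I_*:=\mathcal I(S')\ge D_S/4. \tag{7}
$$

Let $\zeta=1/(36L)$ and $p_0=\zeta^2/(16L)$. Let $Y'$ be a conditionally independent copy of $Y$ given $\mathcal F_s$, and define

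$$
\rho_s=\mathrm P\bigl(|u_s\cdot(Y-Y')|>\zeta\gamma_s/3\ \big|\ \mathcal F_s\bigr).
$$

Call $s$ *bad* if $\gamma_s^2>1/h_J$, or if $\gamma_s^2\ge1/h_*$ and $\rho_s<p_0$. Call it *good* otherwise. The first lemma says that little signal comes from times at which a large covariance is produced by a very unlikely part of the posterior.

**Lemma 5.** $\displaystyle\int_0^{S'}\mathbb E[\gamma_s^2\mathbb 1\{s\text{ bad}\}]\,ds\le\mathcal I_*/4$.

*Proof.* Put $F_j(s)=h_j^{-1}\int_{s+h_j}^{s+2h_j}\mathrm E[\gamma_r^2\mid\mathcal F_s]\,dr$. We claim that at every bad time,

$$
\gamma_s\le2\zeta\sum_{j=j_*+1}^J\sqrt{F_j(s)}+2\sqrt{h_J}\,\mathrm E[\|Y\|^2\mid\mathcal F_s]. \tag{8}
$$

Since $\gamma_s^2\le\mathrm E[\|Y\|^2\mid\mathcal F_s]$, this is immediate when $\gamma_s^2>1/h_J$.

In the remaining case, condition on $\mathcal F_s$, and choose $i\in[j_*,J]$ with $1\le h_i\gamma_s^2<2$. Let $V=u_s\cdot Y$. Because $\rho_s<p_0$, some number $v_0$ satisfies $\mathrm P(|V-v_0|>\zeta\gamma_s/3\mid\mathcal F_s)<p_0$.

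Fix $j\ge i$ and put $U=\sqrt{h_j}(V-v_0)$. Then $|U|\le\zeta/2$ except with probability at most $p_0$. The increment $\eta_{s+h_j}-\eta_s$ reveals $U+\xi$, where $\xi$ is an independent standard normal variable. Estimate $U$ by the hard threshold $(U+\xi)\mathbb 1\{|U+\xi|>\sqrt L\}$. Its risk is at most

$$
\zeta^2/4+\mathrm E[\xi^2\mathbb 1\{|\xi|>\sqrt L-1\}]+p_0\,\mathrm E(\sqrt L+|\xi|)^2\le\zeta^2 .
$$

The posterior mean does at least as well, so

$$
\mathrm E[\mathrm{Var}(V\mid\mathcal F_{s+h_j})\mid\mathcal F_s]\le\zeta^2/h_j\qquad(j\ge i). \tag{9}
$$

Now decompose $\gamma_s=\mathrm{Cov}(\mathbb 1_{A=1},V\mid\mathcal F_s)$ using the increments of the martingales $\pi_r$ and $\mathrm E[V\mid\mathcal F_r]$. Cauchy–Schwarz, (4) and (9) bound the pieces as follows.

- The increments over $[s,s+h_J]$ contribute at most $\sqrt{h_J}\,\mathrm E[\|Y\|^2\mid\mathcal F_s]$.
- For $i<j\le J$, the increments over $[s+h_j,s+2h_j]$ contribute at most $\zeta\sqrt{F_j(s)}$.
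- The expected covariance remaining at time $s+h_i$ is at most $\zeta/(2\sqrt{h_i})\le\gamma_s/2$.

This proves (8).

By (7), $\int_0^{S'}\mathbb EF_j(s)\,ds\le2\mathcal I_*$ for $j>j_*$. The choice of $L$ gives $2Sh_JR^4\le\varepsilon^22^{-L}$. By Minkowski's inequality, the square root of the integral in the lemma is at most

$$
2\zeta J\sqrt{2\mathcal I_*}+2\varepsilon2^{-L/2}\le\sqrt{\mathcal I_*}/2.\qquad\square
$$

The second lemma says that, outside a small event, two continuations of the same path whose responses are far apart in the direction $u_s$ cannot both escape the bisection. Put $r_j=\sqrt{160L/h_j}$.

**Lemma 6.** *There are events $\mathcal B_I$ with $\sum_I\mathbb P(\mathcal B_I)\le2^{-2L}+L\delta$ such that, for every interval $I$ of level $j\ge1$ with $s=s_I>0$,*

$$
\mathrm P\bigl(|u_s\cdot(Y-Y')|>14r_j\mid\mathcal F_s\bigr)\le2\,\mathrm P(I\text{ visited}\mid\mathcal F_s)+2\,\mathrm P(\mathcal B_I\mid\mathcal F_s).
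$$

*Proof.* Write $h=h_j$ and $r=r_j$. The strict ancestors $I_0,\dots,I_{j-1}$ of $I$ satisfy $I_i^-\le s-h/4$ and $I_i^+\ge s+h/4$. If $s\le h/4$, they are all split and $I$ is visited. Take $\mathcal B_I$ empty in this case, and also when $j=0$ or $s_I\le0$.

Otherwise, let $\mathcal U$ be the set of unit vectors along the nonzero differences of the points $\widehat m^{(a)}_{I_i^-}$, where $a\in\{1,2\}$ and $I_i^->0$. This set has at most $4J^2$ elements and is $\mathcal F_{s-h/4}$-measurable. Put $\bar Y=4(\eta_s-\eta_{s-h/4})/h$. Let $\mathcal B_I$ be the event that one of the following fails:

1. $|u\cdot(Y-\bar Y)|\le r$ for all $u\in\mathcal U$;
2. $|u\cdot(Y-m^{(A)}_{I_i^+})|\le r$ for all $u\in\mathcal U\cup\{u_s\}$ and $i<j$;
3. $e^{(A)}_{I_i^+}\le r^2$ for all $i<j$.

Each variable in condition 1 is $N(0,4/h)$. For condition 2, write $s'=I_i^+$ and set $\xi=u\cdot\{Y-(\eta_{s'}-\eta_s)/(s'-s)\}$. This is centered normal with variance at most $4/h$, and

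$$
u\cdot(Y-m^{(A)}_{s'})=\xi-\mathrm E[\xi\mid\mathcal F_{s'},A].
$$

By Cauchy–Schwarz and Jensen's inequality, this difference is sub-Gaussian with variance proxy $16/h$. Each inequality in conditions 1 and 2 therefore fails with probability at most $2e^{-5L}$. There are at most $CL^32^{3L}$ such inequalities over all intervals, so their total failure probability is at most $2^{-2L}$.

For condition 3, apply Markov's inequality. The lengths of the level-$j$ descendants of a level-$i$ interval sum to $h_i$. By (6), each pair of levels contributes at most $\delta/(160L)$. The total is at most $L\delta$.

Given $\mathcal F_s$, draw two independent copies of the label, the response and the future path. Suppose that neither copy visits $I$ and that neither lies in $\mathcal B_I$. In the first copy some ancestor $I_i$ fails (3). Put $z=\widehat m^{(A)}_{I_i^-}$, so that $\|\widehat m^{(A)}_{I_i^+}-z\|\le r$. Conditions 2 and 3 give

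$$
|u\cdot(Y-z)|\le3r\qquad\text{for all }u\in\mathcal U\cup\{u_s\}.
$$

The second copy gives a point $z'$ with the same property for $Y'$. It may come from a different ancestor and a different label.

If $z\ne z'$, the direction $u$ of $z-z'$ belongs to $\mathcal U$. The copies share $\bar Y$, so condition 1 gives $|u\cdot(Y-Y')|\le2r$. Thus $\|z-z'\|\le8r$ in all cases, and

$$
|u_s\cdot(Y-Y')|\le3r+8r+3r=14r .
$$

A union bound over the two copies completes the proof. $\square$

### A.4 Proof of Theorem 1(c)

Let $K=160L(42/\zeta)^2$, so that $L^3\le K\le CL^3$. For a good time $s$, let $j(s)$ be the largest $j$ with $h_j\gamma_s^2\ge K$, or $0$ if there is none. Then $j(s)<J$ and $h_{j(s)}\gamma_s^2<2K$.

If $j(s)\ge1$, then $\gamma_s^2\ge K/h_0\ge1/h_*$, and hence $\rho_s\ge p_0$. In this case we also have $14r_{j(s)}\le\zeta\gamma_s/3$.

For an interval $I$ of level $j$, define

$$
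g_I=\frac{h_j\gamma_{s_I}^2}{2K}\,\mathbb 1\{0<s_I\le S',\ s_I\text{ good},\ j(s_I)=j\}\in[0,1].
$$

Set $G=\sum_Ig_I$ and $G_{\rm vis}=\sum_{I\text{ visited}}g_I$. The equality case of (6) and Lemma 5 give $\mathbb EG\ge3\mathcal I_*/(8K)$. Each $g_I$ is $\mathcal F_{s_I}$-measurable, and intervals of level $0$ are always visited. Lemma 6 therefore gives

$$
\mathbb EG_{\rm vis}\ge\frac{p_0}2\,\mathbb EG-2^{-2L}-L\delta. \tag{10}
$$

We next control the effect of truncating the score. Let $G_j$ be the part of $G$ at level $j$. Condition on $\omega$, $s_I$ and $\mathcal F_{s_I}$, and average over the future path and the later probe times. By (4), the sum of $g_{I'}$ over later intervals of the same level has conditional mean at most $1/(4K)$. Thus $\mathbb EG_j^2\le2\mathbb EG_j$, and so $\mathbb EG^2\le2(J+1)\mathbb EG$.

For $\lambda=p_0/\{8(J+1)\}$, we have $\min(1,G_{\rm vis})\ge\lambda G_{\rm vis}-\lambda^2G^2$. Using (10), $p_0\asymp L^{-3}$ and $D_S\ge2^{-L}$, we obtain

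$$
\mathbb E\min(1,G_{\rm vis})\ge\lambda\Bigl(\frac{p_0}4\,\mathbb EG-2^{-2L}-L\delta\Bigr)\ge cL^{-10}D_S-CL^{-3}\delta .
$$

Finally, $3\pi_s^2(1-\pi_s)^2\le\min(\pi_s,1-\pi_s)$ implies

$$
\gamma_s^2\le\|\widehat m_s^{(1)}-\widehat m_s^{(2)}\|^2+\bar e_s .
$$

It follows that

$$
\min(1,G_{\rm vis})\le\Psi+L^{-3}\sum_{I:\,s_I>0}|I|\,\bar e_{s_I}.
$$

By (6), the last term has mean at most $CL^{-2}\delta$. Since $\mu\ge\mathbb E\Psi$, part (c) follows. $\square$

### A.5 Proof of Theorem 2

Theorem 1 gives $\mu\le\theta/8$ under $H_0$ and $\mu\ge\theta$ when $D_S\ge\varepsilon$. The sum $\Sigma$ of the $2N$ independent scores in $[0,1]$ satisfies

$$
\mathrm Ee^{\pm\Sigma}\le\exp\{2N\mu(e^{\pm1}-1)\}.
$$

Markov's inequality bounds both error probabilities by $e^{-N\theta/4}\le\alpha$. The cost bound follows from Theorem 1(a). $\square$

## Appendix B. Proofs of Theorems 3 and 4

We use random codebooks of hidden size, following Xun and Price (2026). Mixing a codebook with a background law and thresholding likelihood weights appear in the sampling lower bounds of arXiv:2612.27482 and arXiv:2612.31494. Section B.4 adapts that argument to testing. The fine partition of the covariate space is in the spirit of Shah and Peters (2020). The additional ingredient in Theorem 3 is a collection of decoy codebooks, which defeats tests that hold observations and search adaptively.

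### B.1 One codebook

Let $\mathsf U$ be the uniform law on $\{-1,1\}^b$, with $b$ large. Draw $\ell$ uniformly from $\{1,\dots,\lfloor c_*b\rfloor\}$, where $c_*$ is a small universal constant. Draw independent words $y_1,\dots,y_{2^\ell}\sim\mathsf U$, and put

$$
P=\tfrac12\mathsf U+2^{-\ell-1}\sum_i\delta_{y_i}.
$$

At a point $\eta$, define

$$
W(y)=\frac{e^{\eta\cdot y}}{\int e^{\eta\cdot y'}\mathsf U(dy')},\qquad
w_i=2^{-\ell}W(y_i),\qquad
q_i=\frac{w_i}{1+\sum_{i'}w_{i'}},\qquad
\phi_i=q_i(1-q_i).
$$

Here $q_i$ is the posterior probability of word $i$ under $P$. Let $\mathrm E_*$ denote expectation over the codebook and over $\eta=sy_1+B_s$. If instead $\eta=\eta_s$ is generated from $P$, Bayes' rule and symmetry give, for $f\ge0$,

$$
\mathrm E\sum_iq_if(q_i,\ell)=\tfrac12\,\mathrm E_*f(q_1,\ell). \tag{11}
$$

**Lemma 7.** *Let $0<\tau\le1$.*

(i) *For fixed $\eta$ and $y_1$,*
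$$
\mathrm E[\phi_1\mathbb 1\{\phi_1\le\tau\}]\le C\tau/b,\qquad
\mathrm E[q_1^{-1}\mathbb 1\{\phi_1>\tau\}]\le C/(b\tau).
$$

(ii) *For fixed $\eta$,* $\mathrm P(\max_iw_i>\tau)\le C/(b\tau)$.

(iii) *At $s=1$, $\mathrm E_*(1-q_1)\to0$ as $b\to\infty$.*

*Proof.* The odds $o=(1-q_1)/q_1$ equal $\Sigma/W(y_1)$, where $\Sigma=2^\ell+\sum_{i\ge2}W(y_i)$. We have $\Sigma\ge2^\ell$ and $\mathrm E[\Sigma\mid\ell]\le2^{\ell+1}$. For every $v>0$, Markov's inequality gives

$$
\sum_\ell\mathrm P(v\le\Sigma<2v\mid\ell)\le\sum_{2^\ell<2v}2^{\ell+1}/v\le8 .
$$

So $o$ lies in any given dyadic range with probability at most $C/b$. Since $\phi_1=o/(1+o)^2$ and $q_1^{-1}=1+o$, summing over dyadic ranges proves (i).

For (ii), a union bound gives

$$
\frac Cb\int\sum_\ell2^\ell\,\mathbb 1\{2^\ell<W/\tau\}\,d\mathsf U\le\frac{C}{b\tau}.
$$

For (iii), we have $\mathrm E_*W(y_1)^{-1/2}=\beta^b$, where $\beta<1$ is the Hellinger affinity between $N(1,1)$ and the equal mixture of $N(\pm1,1)$. Hence

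$$
\mathrm E_*(1-q_1)\le\mathrm E_*\sqrt o\le2^{(c_*b+1)/2}\beta^b,
$$

which tends to zero for small $c_*$. $\square$

Call a rule a *flag of frequency $f$* if it depends only on $(s,\eta)$ and the codebook, and if, for each $s\le2$ with $\eta_s$ generated from $P$,

$$
\mathrm P(\text{flagged})\le f,\qquad
\mathrm E\Bigl[\sum_i\phi_i^2\,\mathbb 1\{\text{not flagged}\}\Bigr]\le C\tau/b. \tag{12}
$$

Nothing is flagged for $s>2$. We use two such rules.

*Rule 1* flags when $\max_i\phi_i>\tau$. By (11) and Lemma 7(i), it has frequency $C/(b\tau)$. Taking $\tau=1$ also shows that $\mathrm E\sum_i\phi_i^2\le C/b$.

*Rule 2* flags when

$$
|\ell\log2-\mathrm E_*\log W(y_1)|\le C\bigl\{\sqrt{b\log(b/\tau)}+\log(b/\tau)\bigr\}.
$$

It has frequency $C\sqrt{\log(b/\tau)/b}$. To check the second part of (12), note that under $\mathrm E_*$ the variable $\log W(y_1)$ is a sum of $b$ independent copies of a $2\sqrt2$-Lipschitz function of a standard normal variable. For unflagged $\ell$, Gaussian concentration gives $|\log w_1|\ge\log(b/\tau)$ except with probability at most $\tau/b$. Moreover,

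$$
\mathrm E_*[\phi_1\mid\eta,y_1,\ell]\le\min(w_1,2/w_1).
$$

Now apply (11).

### B.2 Proof of Theorem 3

**Construction.** Partition $[0,1]$ into equal cells, and construct the conditional laws independently on each cell. The number of cells will tend to infinity with everything else fixed.

Split the response into $k$ blocks of dimension $b=\lfloor d/k\rfloor$, setting any remaining coordinates to $1$. Give each block an independent codebook. Under the null, both groups have the product of the $k$ laws $P$, and both fits equal its exact denoiser $m$.

Under the alternative, a cell is *active* with probability $p=100\varepsilon$. Inactive cells are as under the null. In an active cell, choose a uniformly random *special* block, and give its words uniformly random signs $\sigma_i\in\{-1,1\}$ that sum to zero. Multiply the mass of word $i$ by $1+\sigma_i/2$ in group 1 and by $1-\sigma_i/2$ in group 2.

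**Separation.** In the special block, the two laws differ by $2^{-\ell-1}\sum_i\sigma_i\delta_{y_i}$. Consider the function of $\eta_1$ that equals $\sigma_i$ when $q_i>1/2$ and is zero if there is no such $i$. By Lemma 7(iii), its expectations in the two groups differ by $1/2-o(1)$ on average, as $b\to\infty$.

For large $b$, the mean total variation distance is thus at least $1/5$. The mean squared Hellinger distance is then at least $1/50$, so $\mathrm ED_1\ge2\varepsilon$.

**Accuracy.** The denoisers differ from $m$ only in the special block, where

$$
m^{(a)}-m=\pm\frac{\frac12\sum_iq_i\sigma_i(y_i-m)}{1\pm\frac12\sum_iq_i\sigma_i}.
$$

We have $\|y_i-m\|\le2\sqrt b\,(1-q_i)$. Balanced random signs satisfy $\mathrm E\|\sum_i\sigma_iz_i\|^2\le2\sum_i\|z_i\|^2$ for any vectors $z_i$. Therefore

$$
\mathrm E_\sigma\|m^{(a)}-m\|^2\le8b\sum_i\phi_i^2. \tag{13}
$$

Each group's law is at most $3/2$ times the null law, so risks can be bounded under the null law.

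For part (a), take $k=1$ and let both fits equal $m$. By (13), the mean risk is at most $Cp$. This is at most $\delta/2$ when $\kappa\le c$.

For part (b), put $\tau=c/\kappa$ and $r=\lceil\log_2(1/\tau)\rceil$. Use a flag of frequency $f$ with $(k-1)f\le1/2$. In an active cell, let $\widehat m^{(a)}=m^{(a)}$ if the special block is flagged and at most $r$ other blocks are flagged. Let $\widehat m^{(a)}=m$ in every other case.

Under the null law the blocks are independent, and more than $r$ other blocks are flagged with probability at most $\{(k-1)f\}^{r+1}\le\tau$. By (12) and (13), the mean risk is at most $Cp\tau\le\delta/2$.

In both parts, the law of large numbers over cells shows that the alternative belongs to $\mathcal M(d,\delta)$ and has $D_1\ge\varepsilon$, with probability tending to one. The null instance always belongs to the class.

**Indistinguishability.** With probability tending to one, all observations lie in distinct cells. On this event, averaging over the signs gives the data their null law, even conditionally on the codebooks, the active cells and the special blocks.

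We can therefore couple the two experiments to share their codebooks, data and internal randomness, with the active cells and special blocks independent of all three. The two runs of the test agree until an evaluation returns different answers. In part (a) this never happens, so no test succeeds.

In part (b), condition on the codebooks and the null run. An evaluation can differ only if its cell is active and the special block lies in a specified set of at most $r+1$ blocks. This has probability at most $p(r+1)/k$. A successful test must therefore satisfy

$$
Q\,p(r+1)/k\ge4/5 .
$$

Rule 1 permits $k=1\vee\lfloor c\sqrt{d\tau}\rfloor$, and Rule 2 permits $k=1\vee\lfloor c\{d/\log(d\kappa)\}^{1/3}\rfloor$. In both cases $b\ge\sqrt d/2$, so $b$ is large. Since $r+1\le C\log\kappa$, part (b) follows. $\square$

### B.3 Proof of Theorem 4(a)

Use the same construction and coupling with $k=1$ and Rule 1. Condition on the data and the internal randomness, which fixes all evaluation points. Condition also on whether each response came from a word or from $\mathsf U$, and relabel an observed word as $y_1$.

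Each cell contains at most one observation. Its $\ell$ therefore remains uniform, and its unobserved words remain independent draws from $\mathsf U$.

At a fixed point, an observed word has $\phi_1>\tau$ with probability at most $C/(d\tau)$, by Lemma 7(i). Since $\phi_i\le w_i$, Lemma 7(ii) gives the same bound for all unobserved words together. Each evaluation thus differs between the two runs with probability at most $Cp/(d\tau)$. Success requires $Q\ge cd/(\kappa\varepsilon)$. $\square$

### B.4 Proof of Theorem 4(b) and (c)

Take $b=d$, with cells, $p$ and $\tau$ as before. Under the null, both groups have law $\mathsf U$, and both fits equal its denoiser $\bar m$.

Under the alternative, only group 1 changes, and only in active cells. There it has law $P$, with denoiser $m$. Its fit equals $m$ if $\max_iw_i>\tau$ and equals $\bar m$ otherwise.

At $s=1$, Lemma 7 shows that the event $\{\max_iw_i>1\}$ has mean probability at least $1/2-o(1)$ under $P$ and at most $C/d$ under $\mathsf U$. Thus again $\mathrm ED_1\ge2\varepsilon$.

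The law of $\eta_s$ under $P$ has density $(1+\sum_iw_i)/2$ relative to its law under $\mathsf U$. Also,

$$
m-\bar m=\frac{\sum_iw_i(y_i-\bar m)}{1+\sum_iw_i}.
$$

The mean squared error of the fit at time $s$ is therefore at most

$$
\mathrm E\Bigl\|\sum_iw_i(y_i-\bar m)\mathbb 1\{w_i\le\tau\}\Bigr\|^2,
$$

where $\eta$ is now independent of the codebook. Given $\eta$ and $\ell$, the summands are independent and identically distributed. Let $y,y'$ be independent draws from the product measure $W\,d\mathsf U$, which has mean $\bar m$ and covariance at most $I_d$. Put $w=2^{-\ell}W(y)$.

- The total variance of the sum is at most $4d\,\mathrm E[w\mathbb 1\{w\le\tau\}]$. Summing a geometric series shows that its average over $\ell$ is at most $C\tau$.
- The mean of the sum is $\mathrm{Cov}(y,\mathbb 1\{w\le\tau\})$. Its squared norm is at most $\mathrm P\{W(y)\le2^\ell\tau<W(y')\}$. The average over $\ell$ is at most $C\{1+\mathrm E|\eta\cdot(y-y')|\}/d\le C/\sqrt d$, because each coordinate contributes at most $\sup_z z^2\operatorname{sech}^2z\le1$ to $\mathrm{Var}(\eta\cdot y)$.

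The mean risk is thus at most $Cp(\tau+d^{-1/2})\le\delta/2$. As before, the alternative lies in the class and is separated with probability tending to one.

When the observations lie in distinct cells, the data have their null law. Running the test on these data with $\bar m$ in place of the fits therefore reproduces the null experiment.

In case (b), the evaluation points of this run and their number are independent of the codebooks and the active cells. By Lemma 7(ii), the actual run departs from it with probability at most $CQp/(d\tau)$.

In case (c), no observation of group 1 lies in an active cell, except with probability at most $n_1p\le1/10$. Outside this event, the data can be coupled to null data that are independent of the codebooks and active cells. The same bound then applies, with an additional $1/10$.

In either case, success requires $Q\ge cd/(\kappa\varepsilon)$. $\square$
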